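# Model checking with spherical predictors: near-optimality of dimension-reduction kernel tests for individual alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations are needed to detect a given lack of fit in a generalized linear model when its orientation is unknown. The $p$ predictors have a known spherical law. To each alternative at finite chi-square distance from a null law we attach an explicit number $N$. No test detects all rotations of the alternative from fewer than $Ne^{-C\sqrt{\log p}}$ observations. This bound needs no smoothness, sparsity or index structure. Under boundedness and continuity conditions, a quadratic kernel statistic maximized over index spaces succeeds with $Np^{o(1)}$ observations. Its kernel uses the shape of the alternative but not its orientation, and inverse moments of order above three are never needed. When the null parameters are unknown, the bounds still match under a Wilks-type condition, provided that the optimal structural dimension is positive or the level is at most $e^{-p}$. The main tool is a new exponential inequality for matrix coefficients of arbitrary representations of the rotation group.

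## 1 Introduction

Let $Y$ be a response and $X\in\mathbb R^p$ a predictor vector. The model to be checked says that, given $X=x$, the response has density
$$f(y\mid\beta^\top x,\theta),\tag{1}$$
where $f$ is known. Logistic regression and the normal linear model are examples.

Local smoothing tests of such models go back to Härdle and Mammen (1993) and Zheng (1996). They lose power as $p$ grows. The global smoothing test of Stute and Zhu (2002) avoids this loss by using only the fitted index, but it is not omnibus. Lavergne and Patilea (2008) maximized a penalized kernel statistic over directions. Guo and Zhu (2014) wrote the alternative as a function of $B^\top X$, estimated the $p\times q$ matrix $B$ and the structural dimension $q$, and applied Zheng's statistic to the reduced predictors. Tan and Zhu (2019) let $p$ diverge. Janková et al. (2020) and Tan, Tang and Zhu (2026) treated sparse models.

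The proposal of Guo and Zhu raises a basic question. Any alternative can be written in index form by taking $q=p$, but then nothing has been reduced. For an arbitrary alternative, which $q$ should be used? And can a kernel statistic, combined with a search for $B$, compete with all other tests?

Existing optimality results do not answer this. Minimax theory (Guerre and Lavergne 2002; Ingster and Suslina 2003) describes the worst member of a smoothness class. Detection limits under an unknown orientation are known for special shapes, such as spiked matrices and tensors (Onatski, Moreira and Hallin 2013; Perry, Wein and Bandeira 2020) and sparse single-index models (Lin, Zhao and Liu 2018). Li, Zhang and Arora (2021) showed that rotation-equivariant learning of a particular quadratic classifier needs order $p^2$ observations. Latourelle-Vigeant and Misiakiewicz (2026) used harmonic analysis to study the computational cost of learning multi-index models. We know of no matching bounds for testing against a general alternative.

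This paper gives such bounds when $X$ has a known spherical law. To each candidate index space $V$ we attach a covariance operator with eigenvalues $\gamma_j(V)$. We define $N$, up to a constant, as the least $n$ for which
$$\sum_j\frac{n^2\gamma_j(V)^2}{1+n\gamma_j(V)}\ \ge\ \log(1/\alpha)+p\dim V\qquad\text{for some }V,$$
where $\alpha$ is the level. The left side is the evidence that a quadratic statistic collects when $V$ is known. The term $p\dim V$ is the cost of finding $V$.

Under boundedness and continuity conditions, the resulting test succeeds with about $N$ observations. Our main result is the converse. For every alternative at finite chi-square distance, no test that works in all orientations can save more than a factor $e^{C\sqrt{\log p}}$. This holds even if the test knows the alternative exactly up to rotation.

The search for an index space is thus the only ingredient that quadratic statistics lack. The predictors outside that space cannot be discarded, however. We give a smooth alternative that is detected with about $p^{3/2}$ observations, although neither a fixed invariant kernel nor the reduced predictors supply enough evidence before $p^2$.

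Section 2 constructs the test, and Section 3 gives its level, power and optimality. Section 4 contains the example and Section 5 a discussion. Conditions and proofs are in the Appendix.

## 2 Dimension-reduction test procedure

### 2.1 Basic test construction

Throughout, $p\ge9$ and the law of $X$ is known, spherically symmetric and has no atom at zero. The letters $C$ and $c$ denote positive absolute constants.

Let $P_0$ be the law of $(X,Y)$ under (1) at $(\beta_0,\theta_0)$. An *alternative* is a law $P$ with the same distribution of $X$ such that
$$dP=(1+r)\,dP_0,\qquad 0<\rho^2:=\|r\|^2<\infty .$$
Norms and inner products of functions are those of $L^2(P_0)$. For a rotation $O$, let $P^O$ be the law of $(OX,Y)$ when $(X,Y)\sim P$.

Let $G$ be the group of rotations that fix $\beta_0$. It is a copy of $SO(d)$, where $d=p-1$ if $\beta_0\neq0$ and $d=p$ otherwise. It acts orthogonally on $L^2(P_0)$ by $\pi(O)h(x,y)=h(O^\top x,y)$. Integrals over groups use Haar probability measure. We consider two problems at level $e^{-t}$, with $t\ge1$:

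- **(S)** $P_0$ against $\{P^O:O\in G\}$;
- **(U)** model (1), with unknown parameters, against $\{P^O:O\in SO(p)\}$.

For a subspace $V\subset\beta_0^\perp$, let $H_V$ be the subgroup of $G$ that fixes $V$ pointwise. Define
$$\Gamma_V=\int_{H_V}\pi(H)r\otimes\pi(H)r\,dH,\qquad K=\Gamma_V(I+n\Gamma_V)^{-1}.\tag{2}$$
The operator $\Gamma_V$ is positive, has trace $\rho^2$, commutes with $H_V$ and annihilates constants. We identify $K$ with its integral kernel.

Given $2n$ observations $z_i=(X_i,Y_i)$, put $\hat r=\sum_{i\le n}K(z_i,\cdot)$ and
$$U_n=\sum_{i\le n<j}K(z_i,z_j),\qquad \hat v_n=\sum_{j>n}\hat r(z_j)^2+n\|\hat r\|^2,\qquad S_n=\lambda U_n-\tfrac12\lambda^2\hat v_n .$$
Here $\lambda=1/(2400L^2)$, with $L$ as in Condition 1 of the Appendix. Let $S_n(O)$ be the same statistic computed from the pairs $(O^\top X_i,Y_i)$.

Write $q=\dim V$. Lemma 1 supplies finite sets $\mathcal N\subset G$ and $\mathcal N'\subset SO(p)$ that locate the index space to accuracy $\delta$, with
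$$\log|\mathcal N|\le dq\log(9/\delta),\qquad \log|\mathcal N'|\le p(q+1)\log(9/\delta).$$
For (S), reject when
$$T_n:=\max_{O\in\mathcal N}S_n(O)-\log|\mathcal N|\ \ge\ t .$$
For (U), let $\ell$ be the log-likelihood of (1), and reject when
$$T_n':=\max_{O\in\mathcal N'}\{S_n(O)+\ell(O\beta_0,\theta_0)\}-\sup_{\beta,\theta}\ell(\beta,\theta)-\log|\mathcal N'|\ \ge\ t .$$

**Remark 1.** The statistic $U_n$ is of Zheng's type, in the split form of Kim and Ramdas (2024). The variance penalty follows Bercu and Touati (2008). The treatment of unknown parameters follows Wasserman, Ramdas and Balakrishnan (2020).

### 2.2 Choice of the structural dimension

Let $\varphi(x)=x^2/(1+x)$, which is convex and increasing on $[0,\infty)$. Define
$$\mathcal I_V(s)=\operatorname{tr}\varphi(s\Gamma_V),\qquad N_t=\inf\{s>0:\ \mathcal I_V(s)\ge t+d\dim V\text{ for some }V\}.\tag{3}$$
Convexity gives
$$\mathcal I_V(as)\ge a\,\mathcal I_V(s)\qquad(a\ge1).\tag{4}$$
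Since $x-1\le\varphi(x)\le x$, and $\Gamma_V=r\otimes r$ for $V=\beta_0^\perp$,
$$t\le \rho^2N_t\le t+d^2+1.\tag{5}$$

In $T_n$ we use any $V$ with $\mathcal I_V(2N_t)\ge t+d\dim V$. In $T_n'$ we make the same choice with $t+p$ in place of $t$.

### 2.3 Connection with inverse regression

Suppose that $d-q\ge3$. Let $\omega$ consist of $\beta_0^\top X$, the projection of $X$ on $V$, the length $|X|$, and $Y$. Let $u$ be the direction of the remaining component of $X$. Under $P_0$, the direction $u$ is uniform on the unit sphere of $\mathbb R^{d-q}$ and independent of $\omega$.

Expand $r$ in orthonormal spherical harmonics of $u$. Let $D_k$ be the number of harmonics of degree $k$, and let $a_k(\omega)\in\mathbb R^{D_k}$ be the vector of their coefficients. Let $\mu_{kj}$ be the eigenvalues of $E_0(a_ka_k^\top)$. By Schur orthogonality, the nonzero eigenvalues of $\Gamma_V$ are the nonzero numbers $\mu_{kj}/D_k$, each repeated $D_k$ times. Hence
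$$\mathcal I_V(s)=\sum_{k\ge0}\sum_j\frac{s^2\mu_{kj}^2}{D_k+s\mu_{kj}}.\tag{6}$$

The term $k=0$ measures the lack of fit that is visible in the reduced data $\omega$. This is the part that a kernel in $B^\top X$ can use. For $k\ge1$, the vector $a_k$ is a weighted inverse moment of $u$ given $\omega$. Sliced inverse regression (Li 1991) uses moments of this kind for $k=1$, and sliced average variance estimation (Cook and Weisberg 1991) for $k=2$.

**Proposition 1.** *In (3), allow only $q\le d/2$. In (6), keep only $k\le3$ when $V=\{0\}$ and only $k\le2$ otherwise. Let $N_t'$ be the smaller of the resulting value and $(t+d^2+1)/\rho^2$. Then $N_t\le N_t'\le CN_t$.*

## 3 Theoretical properties

### 3.1 Behaviour under the null hypothesis

**Theorem 1.** *For every $n$, the tests based on $T_n$ and $T_n'$ have level at most $e^{-t}$ in problems (S) and (U), respectively.*

### 3.2 Power study

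The conditions in the Appendix involve a likelihood ratio bound $L$, a continuity scale $\delta$ and a Wilks-type constant $\kappa$.

**Theorem 2.** *(i) Under Conditions 1 and 2, the test based on $T_n$ has power at least $0.95$ against every alternative in (S), provided that*
$$n\ge CL^2\log(e/\delta)\,N_t .$$
*(ii) Under Conditions 1–3, the test based on $T_n'$ has power at least $0.95$ against every alternative in (U), provided that*
$$n\ge CL^2\{\kappa+\log(e/\delta)\}\,N_{t+p}.$$

### 3.3 Optimality

Put $\Lambda_p=\exp(C\sqrt{\log p})$ for a sufficiently large $C$. The next theorem is the main result. It uses none of Conditions 1–3.

**Theorem 3.** *Let $P$ be any alternative, and let $n\le\epsilon N_t/\Lambda_p$ with $0<\epsilon\le1$. Every test $\phi$ based on $n$ observations with $E_{P_0}\phi\le e^{-t}$ satisfies*
$$\int_G E_{P^O}\phi\,dO\ \le\ e^{-t}+\{e^{-t}(e^{\epsilon t}-1)\}^{1/2}.$$

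For a rotation-invariant test, the left side is the power at $P$ itself.

Let $n^*$ be the least sample size at which some test of level $e^{-t}$ has power at least $0.95$ against all alternatives in the given problem.

**Corollary 1.** *Suppose that the conditions hold at the sample size prescribed in Theorem 2, with $L$, $\log(e/\delta)$ and $\kappa$ at most $e^{O(\sqrt{\log p})}$. Then in problem (S),*
$$|\log n^*-\log N_t|=O(\sqrt{\log p}).$$
*The same holds in problem (U) if $t\ge p$, or if the infimum in (3) is unchanged when $V=\{0\}$ is excluded.*

Theorem 3 follows from an inequality that does not involve regression.

**Theorem 4.** *Let $\pi$ be a strongly continuous orthogonal representation of $SO(d)$, $d\ge3$, on a real Hilbert space. Let $t\ge1$, and let $v$ be a vector such that*
$$\operatorname{tr}\varphi\Big(\int_{H_V}\pi(H)v\otimes\pi(H)v\,dH\Big)\le t+d\dim V\quad\text{for every subspace }V\subset\mathbb R^d.$$
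*Then*
$$\int_{SO(d)}\exp\{|\langle v,\pi(O)v\rangle|/\Lambda_d\}\,dO\le e^t .$$

**Remark 2.** The closest inequalities known to us are those of Latała (2006) and of Ellis, Kindler, Lifshitz and Minzer (2024). Latała's estimates concern Gaussian chaoses and have constants that depend on the degree. The level inequalities of Ellis et al. concern sets of measure at least $e^{-cd}$. Theorem 4 is uniform over all representations and controls events of measure as small as $e^{-d^2}$.

## 4 An example

Let $p=2k+2$ be large and $X\sim N(0,I_p)$. Under the null, $Y=\pm1$ is a fair sign independent of $X$. Under the alternative,
$$E(Y\mid X)=\sin X_1\,\sin X_2\,\sin\{Q(X)/\sqrt p\},\qquad Q(x)=\sum_{i=3}^{k+2}x_i^2-\sum_{i=k+3}^{p}x_i^2 .$$
In this section $X_1$ and $X_2$ denote coordinates.

**Proposition 2.** *For this alternative:*

1. *$cp^{3/2}\le N_1\le Cp^{3/2}$;*
2. *$\|\Gamma_{\{0\}}\|_{HS}\le Cp^{-2}$;*
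3. *$\|E_0(r\mid\omega)\|^2\le4q/p$ for every $V$ of dimension $q$.*

Here $L=2$ and $\delta=c/(n\sqrt p)$ are admissible. So $Cp^{3/2}\log p$ observations suffice at level $e^{-1}$, and Theorem 3 shows that the exponent $3/2$ is optimal.

Neither of the two usual strategies reaches this rate. For a degenerate rotation-invariant kernel $K$, the statistic $\sum_{i<j\le n}K(z_i,z_j)$ has mean $\binom n2\operatorname{tr}(K\Gamma_{\{0\}})$. By part 2, this is at most $Cn/p^2$ null standard deviations. By part 3, the reduced data carry Kullback–Leibler information at most $4nq/p$. This is less than the search cost $pq$ until $n$ reaches $p^2/4$.

The optimal rate is attained by searching for two indices and examining second moments of the other predictors.

## 5 Discussions

Formula (3) identifies the structural dimension that matters for testing. It can be far smaller than the dimension of the central subspace. In Section 4 the two dimensions are $2$ and $p$.

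The test is a benchmark, because its kernel depends on the shape of the alternative and its search takes time exponential in $pq$. A list of $e^{t'}$ shapes can be covered by Bonferroni's inequality, which replaces $N_t$ by $N_{t+t'}$. By (4), a list of $e^p$ shapes costs only a constant factor at alternatives whose optimal $V$ is nonzero.

Three questions remain open. We do not know whether $\Lambda_p$ can be replaced by a constant. In problem (U), when $t<p$ and $V=\{0\}$ is optimal, we only place $n^*$ between $N_t$ and $N_{t+p}$, up to the stated factors. Finally, the lower bound relies on spherical symmetry of the design.

## Appendix. Proofs of the theorems

### A.1 Conditions

These conditions are needed only for the upper bounds.

1. There is a probability density $1+\tilde r\le L$ with respect to $P_0$ such that $\|\tilde r-r\|\le1/(100n)$.
2. For some $0<\delta\le1$, the total variation distance between $P^O$ and $P$ is at most $1/(200n)$ whenever $O\in SO(p)$ and $\|O-I\|_{op}\le\delta$.
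3. Under $P$, with probability at least $0.99$, $\sup_{\beta,\theta}\ell(\beta,\theta)-\ell(\beta_0,\theta_0)\le\kappa p$.

**Remark 3.** Suppose that $P$ adds a uniformly bounded function $\Delta(x)$ to the linear predictor of a logistic model, or of a normal model with fixed variance. Suppose also that $E|X|$, $|\beta_0|$, $N_t$ and the Lipschitz constant of $\Delta$ are at most polynomial in $p$.

Then Condition 2 holds with $\log(e/\delta)=O(\log np)$. Condition 1 holds with $L=O(1)$ in the logistic case. In the normal case, truncating the error at a large multiple of $\sqrt{\log n}$ gives $L=e^{O(\sqrt{\log n})}$. So Corollary 1 applies to (S).

Condition 3 is a Wilks-type bound at the best-fitting parameter. For example, take the normal model with known variance, $X\sim N(0,I_p)$ and $E\{X\Delta(X)\}=0$. The squared length of the score then has mean $O(np)$. For $n\ge p$, the Gram matrix has least eigenvalue at least $cn$ with probability $0.995$. For $n<p$, the residual sum of squares has mean $O(p)$. In both cases $\kappa=O(1)$.

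### A.2 Lemmas

**Lemma 1.** *Let $V\subset\mathbb R^d$ have dimension $q$, and let $0<\delta\le1$. There is a set $\mathcal N\subset SO(d)$ with $|\mathcal N|\le(9/\delta)^{dq}$ such that every $O\in SO(d)$ equals $O_0HO'$ with $O_0\in\mathcal N$, $H\in H_V$ and $\|O'-I\|_{op}\le\delta$.*

*Proof.* Let $B$ be an orthonormal basis matrix of $V$. By volume comparison, there is a set $\mathcal N$ of the stated size such that the matrices $O_0B$ form a $\delta/4$-net of $\{OB\}$ in operator norm.

Given $O$, choose $O_0$ so that $B'=O_0^\top OB$ is within $\delta/4$ of $B$. The matrix
$$B'B^\top+(I-B'B'^\top)(I-BB^\top)$$
is within $\delta/2$ of $I$. Its orthogonal polar factor $O''$ is a rotation within $\delta$ of $I$, and $O''B=B'$. Thus $O=O_0O''H$ for some $H\in H_V$. Take $O'=H^{-1}O''H$. ∎

The set $\mathcal N'$ is obtained by applying Lemma 1 in $\mathbb R^p$ to the span of $V$ and $\beta_0$.

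In the remaining lemmas, representations of $G=SO(d)$ are finite-dimensional and $d\ge3$. Write $Ax$ for the action of $A\in\mathfrak{so}(d)$ on a vector $x$. Let $m(x)=\dim\{Ax:A\in\mathfrak{so}(d)\}$ be the dimension of the orbit of $x$. Let $\mathcal C(x)$ be the convex hull of the orbit, which is compact.

The next lemma is a form of the classical description of large subgroups of $SO(d)$ (Hsiang and Hsiang 1967). Its proof uses a rank argument of Flanders (1962).

**Lemma 2.** *Every $x$ is fixed by some $H_V$ with $d\dim V\le24\,m(x)$.*

*Proof.* Let $\mathfrak h=\{A:Ax=0\}$, and let $\mathfrak s$ be its orthogonal complement in $\mathfrak{so}(d)$. Then $\dim\mathfrak s=m(x)$ and $[\mathfrak h,\mathfrak s]\subset\mathfrak s$. Take $S\in\mathfrak s$ of maximal rank $q$, and let $V$ be its range. Since $[\mathfrak{so}(d),S]\subset\mathfrak s+[\mathfrak s,S]$, the space $[\mathfrak{so}(d),S]$ has dimension at most $2m(x)$.

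The centralizer of $S$ is $\mathfrak{so}(d-q)\oplus\bigoplus_i\mathfrak u(k_i)$, with $\sum k_i=q/2$. Therefore
$$2m(x)\ge\binom d2-\binom{d-q}2-\frac{q^2}4\ge\frac{q(d-2)}4\ge\frac{qd}{12}.$$

Let $S'\in\mathfrak s$, written in blocks for $V\oplus V^\perp$. For small $s$, the matrix $S+sS'$ has rank at most $q$ and an invertible first block. Its Schur complement $sS'_{22}+O(s^2)$ must then vanish, so $S'_{22}=0$. Hence $\mathfrak{so}(V^\perp)$ is orthogonal to $\mathfrak s$ and lies in $\mathfrak h$. Since $H_V$ is connected, it fixes $x$. ∎

We shall shrink orbits by averaging over small rotations. This is a version of the mean curvature flow of orbits (Pacini 2003). Spreading the motion over many directions to keep its variance small is an idea familiar from discrepancy theory (Lovett and Meka 2015).

Given $A_1,\dots,A_m\in\mathfrak{so}(d)$, put $y=\sum_iA_i^2x$. The curve
$$s\mapsto\frac1{2m}\sum_i\big(e^{\sqrt sA_i}+e^{-\sqrt sA_i}\big)x,\qquad s\ge0,$$
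lies in $\mathcal C(x)$ and has derivative $y/(2m)$ at zero. So $\partial_yF(x)\le0$ whenever $x$ maximizes a smooth function $F$ on an invariant convex set. Also, if $\Phi$ is smooth and invariant, differentiating $\Phi(e^{sA_i}x)$ twice gives
$$\partial_y\Phi(x)=-\sum_i\nabla^2\Phi(x)[A_ix,A_ix].\tag{7}$$

Fix $1\le t\le d^2$ and set
$$\tau=3d^2,\quad R=e^{\sqrt{\log d}},\quad b_0=1+\log(1+\tau^2),\quad \eta=384b_0R^2,\quad J=\lceil3\log\tau/\log R\rceil .$$
For bounded random variables we use the norm
$$\|Z\|_\psi=\inf\{a>0:Ee^{|Z|/a}\le e^t\}.$$
It is monotone in $|Z|$, and $\|Z\|_\psi\le\sup|Z|/t$.

The group acts on symmetric operators by $w^O=\pi(O)w\pi(O)^\top$. Put $E_Vw=\int_{H_V}w^H\,dH$ and
$$\mathcal D=\{w\succeq0:\ \operatorname{tr}w\le\tau,\ \ \operatorname{tr}\varphi(E_Vw)\le t+d\dim V\text{ for all }V\}.$$
The map $w\mapsto\operatorname{tr}\varphi(w)$ is convex and monotone. So $\mathcal D$ is convex and invariant, and $0\preceq w'\preceq w\in\mathcal D$ implies $w'\in\mathcal D$.

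Write $w_{>\vartheta}$ and $w_{\le\vartheta}$ for the spectral parts of $w$ above and below $\vartheta$. If $w\in\mathcal D$ is fixed by $H_V$ and $0<\vartheta\le1$, then
$$\operatorname{tr}w_{>\vartheta}\le\frac{2(t+d\dim V)}\vartheta,\qquad \|w_{\le1}\|_{HS}^2\le2(t+d\dim V).\tag{8}$$

**Lemma 3.** *Let $W$ be a random operator with invariant law such that $0\preceq W\preceq aI$ and $\operatorname{tr}W\le\tau$, where $a\le1$. Let $w\in\mathcal D$ satisfy $\|\operatorname{tr}(Ww)\|_\psi>\eta$. Then there is $w^*\in\mathcal D$ with $\operatorname{tr}w^*=\operatorname{tr}w$ and*
$$\|\operatorname{tr}(Ww)\|_\psi\le2+2\|\operatorname{tr}(Ww^*)\|_\psi,$$
*for which one of the following holds:*

*(a) $w^*$ is fixed by some $H_V$ with $d\dim V\le t$;*

*(b) $w^*=w_1+w_2$, where $w_1,w_2\in\mathcal D$, $\|w_1\|_{op}\le a/R$ and $\operatorname{tr}w_2\le\operatorname{tr}w/R$.*

*Proof.* Put $b=\operatorname{tr}w$. For symmetric $x\succ-I/\tau$, define
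$$Z(x)=\operatorname{tr}\{W(x+I/\tau)\},\qquad \Phi(x)=\operatorname{tr}\{(x+I/\tau)\log(I+\tau x)\}.$$
On $\mathcal C(w)$ we have $0\le\Phi\le b_0b$. Let $g=\|Z(w)\|_\psi$, so that $g>\eta$ and $Ee^{Z(w)/g}=e^t$. Put
$$\lambda(x)=\frac1g\Big\{2-\frac{\Phi(x)}{b_0b}\Big\},\qquad F(x)=Ee^{\lambda(x)Z(x)}.$$

Let $w^*$ maximize $F$ on $\mathcal C(w)$. On this set $1/g\le\lambda\le2/g$, so
$$Ee^{2Z(w^*)/g}\ge F(w^*)\ge F(w)\ge e^t.$$
Hence $g\le2\|Z(w^*)\|_\psi$. Since $\operatorname{tr}W/\tau\le1$, the stated norm inequality follows.

We next bound $m=m(w^*)$. Work in an eigenbasis of $w^*+I/\tau$, with eigenvalues $\nu_j$. For symmetric $x$,
$$\nabla^2\Phi(w^*)[x,x]=\sum_{j,k}\frac{\log\nu_j-\log\nu_k}{\nu_j-\nu_k}\,x_{jk}^2\ \ge\ \sum_{j,k}\frac{2x_{jk}^2}{\nu_j+\nu_k},$$
where the quotient is $1/\nu_j$ when $\nu_j=\nu_k$. By the Cauchy–Schwarz inequality and $W^2\preceq aW$,
$$\{\operatorname{tr}(Wx)\}^2\le aZ(w^*)\,\nabla^2\Phi(w^*)[x,x].$$

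If $m\ge1$, choose $A_1,\dots,A_m$ so that the tangent vectors $\dot w_i=[A_i,w^*]$ are orthonormal for $\nabla^2\Phi(w^*)$. Bessel's inequality gives
$$\sum_i\{\operatorname{tr}(W\dot w_i)\}^2\le aZ(w^*).$$
Put $y=\sum_i[A_i,\dot w_i]$. Apply (7) to $\Phi$, and to the invariant function $x\mapsto Ee^{\lambda Z(x)}$ with $\lambda=\lambda(w^*)$ held fixed. This yields
$$0\ge\partial_yF(w^*)\ge\Big(\frac m{gb_0b}-\lambda^2a\Big)\,E\{Z(w^*)e^{\lambda Z(w^*)}\}.$$
The expectation is positive, because $W$ is not almost surely zero. Thus $m\le4b_0ab/\eta$.

By Lemma 2, $w^*$ is fixed by some $H_V$ with $d\dim V\le ab/(4R^2)$. If $d\dim V\le t$, then (a) holds. Otherwise split $w^*$ at $\vartheta=a/R$. By (8), its upper part has trace at most $4Rd\dim V/a\le b/R$, so (b) holds. ∎

**Lemma 4.** *Let $u,w\in\mathcal D$ with $u\preceq I$, and let $O$ be Haar distributed. Then*
$$\|\operatorname{tr}(u^Ow)\|_\psi\le\Lambda:=5^J\eta .$$

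*Proof.* Put $\Pi(u,w)=\|u\|_{op}\operatorname{tr}u\operatorname{tr}w$, so that $\Pi\le\tau^2\le R^J/\tau$. We show by induction that the norm is at most $5^j\eta$ whenever $\Pi\le R^j/\tau$.

For $j=0$, we have $\operatorname{tr}(u^Ow)\le\|u\|_{op}\operatorname{tr}w\le(\tau\Pi)^{1/2}\le1$.

For $j\ge1$, we may assume that the norm exceeds $\eta$. Apply Lemma 3 with $W=u^O$ and $a=\|u\|_{op}$.

In case (a), put $\bar u=E_V(u^O)$. It lies in $\mathcal D$, is fixed by $H_V$, and satisfies $\bar u\preceq I$. By (8), for every $O$,
$$\operatorname{tr}(u^Ow^*)=\operatorname{tr}(\bar uw^*)\le\operatorname{tr}w^*_{>1}+\|\bar u\|_{HS}\|w^*_{\le1}\|_{HS}\le8t.$$
The original norm is then at most $18\le\eta$.

In case (b), $\operatorname{tr}(u^Ow_1)$ has the same law as $\operatorname{tr}(w_1^Ou)$. Both $\Pi(w_1,u)$ and $\Pi(u,w_2)$ are at most $\Pi(u,w)/R$. The induction hypothesis bounds the original norm by $2+4\cdot5^{j-1}\eta\le5^j\eta$. ∎

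**Lemma 5.** *Suppose that $v\otimes v\in\mathcal D$. Put $\zeta=1/(10\tau)$ and $\sigma^2=96\log\tau$. There is a finite martingale $M_0,\dots,M_\nu$ with the following properties.*

*(a) $M_j=\pi(U_j)x_j$, where $U_j$ is Haar distributed, $x_j$ is nonrandom and $x_j\otimes x_j\in\mathcal D$. Moreover, $x_\nu=v$ and $\|x_0\|^2<4t$.*

*(b) The increments have norm at most $\zeta$. Their conditional covariances satisfy $W_j\preceq\sigma_j^2I$, for nonrandom $\sigma_j^2$ with $\sum_j\sigma_j^2\le\sigma^2$.*

*(c) The operator $W=\sum_jW_j$ has invariant law, and $\operatorname{tr}W\le\tau$.*

*Proof.* If $x\in\mathcal C(v)$, then $x\otimes x$ is dominated by an element of $\mathcal C(v\otimes v)$, so it lies in $\mathcal D$. Lemma 2 and $\varphi(s)\ge s-1$ give $\|x\|^2\le1+t+24m(x)$. Hence $m(x)\ge\|x\|^2/48$ on the compact set
$$\mathcal C'=\{x\in\mathcal C(v):\|x\|^2\ge4t\}.$$

For $x\in\mathcal C'$, put $m=m(x)$ and choose $A_1,\dots,A_m$ so that the vectors $A_ix$ are orthonormal. Let $O$ be uniform on the $2m$ rotations $e^{\pm sA_i}$. The covariance $\Sigma$ of $\pi(O)x$ is $s^2/m$ times a projection of rank $m$, plus $O(s^3)$. So, for small $s>0$,
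$$\|\Sigma\|_{op}<\frac{96\operatorname{tr}\Sigma}{\|x\|^2},\qquad \operatorname{tr}\Sigma>\frac{s^2}2,\qquad \|\pi(O)x-E\pi(O)x\|<\zeta .$$
With the same law of $O$, these strict inequalities hold in a neighbourhood of $x$. Finitely many such neighbourhoods cover $\mathcal C'$.

Start at $v$. As long as the current point $x$ lies in $\mathcal C'$, replace it by $E\pi(O)x$, using a neighbourhood from the finite cover. Each step lowers $\|x\|^2$ by $\operatorname{tr}\Sigma$. This amount is bounded away from zero, so the process stops. If $v\notin\mathcal C'$, no step is taken and the lemma is immediate.

Number the points in reverse order, so that $x_\nu=v$ and $x_{j-1}=E\pi(O_j)x_j$. Take $U_0,O_1,\dots,O_\nu$ independent, with $U_0$ Haar distributed, and put $U_j=U_{j-1}O_j$. Then $M_j=\pi(U_j)x_j$ is a martingale that satisfies (a) and (c).

Finally, $\|x_0\|^2\ge4t-\zeta^2\ge1$. Therefore
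$$\sum_j\sigma_j^2\le96\sum_j\Big(1-\frac{\|x_{j-1}\|^2}{\|x_j\|^2}\Big)\le96\log\frac{\|v\|^2}{\|x_0\|^2}\le\sigma^2,$$
which gives (b). ∎

### A.3 Proofs of the theorems

*Proof of Theorem 1.* For all real $x$, we have $e^{x-x^2/2}\le1+x+x^2/2$. Condition on the first half of the sample. Since $\hat r$ has mean zero under $P_0$,
$$E_0e^{S_n}\le E_0\big\{(1+\lambda^2\|\hat r\|^2/2)^n\,e^{-n\lambda^2\|\hat r\|^2/2}\big\}\le1.$$
By invariance, the same bound holds for $S_n(O)$ when $O\in G$. Thus $E_0e^{T_n}\le1$.

For any null parameter $(\beta,\theta)$ and any $O\in SO(p)$,
$$E_{\beta,\theta}\exp\{S_n(O)+\ell(O\beta_0,\theta_0)-\ell(\beta,\theta)\}\le E_{O\beta_0,\theta_0}e^{S_n(O)}\le1.$$
Thus $E_{\beta,\theta}e^{T_n'}\le1$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 2.* Write $\mathcal I=\mathcal I_V(n)$. In part (i), (4) gives $\mathcal I\ge n(t+dq)/(2N_t)$. In part (ii), the same holds with $t+p$ in place of $t$. In both cases we may take $\mathcal I\ge8000L^2$.

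Since $K$ commutes with $H_V$,
$$n^2\langle r,Kr\rangle=n^2\operatorname{tr}(K\Gamma_V)=\mathcal I,\qquad n^2\operatorname{tr}K^2\le\mathcal I,\qquad \|K\|_{op}\le1/n.$$

First suppose that the data have density $1+\tilde r$. Then $EU_n=n^2\langle\tilde r,K\tilde r\rangle$. Its square root differs from $\sqrt{\mathcal I}$ by at most $\sqrt n\,\|\tilde r-r\|\le0.01$. So $\mathcal I/2\le EU_n\le2\mathcal I$ and $n^3\|K\tilde r\|^2\le2\mathcal I$. The bound $1+\tilde r\le L$ now gives
$$nE\|\hat r\|^2\le n^3\|K\tilde r\|^2+Ln^2\operatorname{tr}K^2\le3L\mathcal I,\qquad E\hat v_n\le6L^2\mathcal I .$$
Conditioning on the first half of the sample gives
$$\operatorname{Var}U_n\le LnE\|\hat r\|^2+Ln^3\|K\tilde r\|^2\le5L^2\mathcal I .$$

By the inequalities of Chebyshev and Markov, with probability at least $0.98$ we have both $U_n\ge\mathcal I/4$ and $\hat v_n\le600L^2\mathcal I$. On that event,
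$$S_n\ge\mathcal I/(19200L^2).\tag{9}$$
By Condition 1, (9) has probability at least $0.97$ under $P$. By invariance of $K$, the same is true under $P^H$ for every $H\in H_V$.

Now write $O=O_0HO'$ as in Lemma 1. By Condition 2, samples from $P^O$ and $P^{O_0H}$ are within $0.01$ in total variation. So $S_n(O_0)$ satisfies (9) with probability at least $0.96$ under $P^O$. For large $C$, the right side of (9) exceeds $t+\log|\mathcal N|$. This proves (i).

For (ii), intersect (9) with the event in Condition 3 before passing from $P^{O_0H}$ to $P^O$. The resulting probability is at least $0.95$. For large $C$, the right side of (9) exceeds $t+\kappa p+\log|\mathcal N'|$. ∎

*Proof of Theorem 3.* By (3) and continuity, $v=\sqrt{N_t}\,r$ satisfies the hypothesis of Theorem 4. Let
$$\bar L=\int_G\prod_{i\le n}\{1+\pi(O)r(z_i)\}\,dO.$$
Since $1+\langle r,\pi(O)r\rangle\ge0$, Theorem 4 and Jensen's inequality give
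$$E_0\bar L^2=\int_G\{1+\langle r,\pi(O)r\rangle\}^n\,dO\le\int_Ge^{n\langle r,\pi(O)r\rangle}\,dO\le e^{\epsilon t}.$$
The average power equals $E_0\phi+E_0\{\phi(\bar L-1)\}$. Apply the Cauchy–Schwarz inequality to the second term. ∎

*Proof of Theorem 4.* By the Peter–Weyl theorem, $v$ is a limit of its projections on finite-dimensional invariant subspaces. Such a projection compresses the operators in the hypothesis, so it does not increase their eigenvalues. The matrix coefficients converge uniformly. We may therefore assume that the representation is finite-dimensional.

Taking $V=\mathbb R^d$ gives $\|v\|^2\le1+t+d^2$. If $t>d^2$, then $\|v\|^2\le3t$ and the claim is immediate. Otherwise $v\otimes v\in\mathcal D$, and we take the martingale of Lemma 5.

We need one elementary fact. Let $\xi_j$ be martingale differences with $|\xi_j|\le1$, and let $Q$ be the sum of their conditional variances. Then $E\exp(\pm\sum\xi_j-Q)\le1$. Hence $E\exp\{(|\sum\xi_j|-Q)_+\}\le3$, and so
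$$\Big\|\sum_j\xi_j\Big\|_\psi\le\|Q\|_\psi+2.\tag{10}$$

*Step 1: the quadratic variation against bounded operators.* Let $u\in\mathcal D$ with $u\preceq I$, and put $Z_j=\langle M_j,uM_j\rangle$. Lemma 4 gives $\|Z_j\|_\psi\le\Lambda$.

The variables $\xi_j=Z_j-Z_{j-1}-\operatorname{tr}(uW_j)$ are martingale differences bounded by one. Their conditional variances are at most $8\sigma_j^2Z_{j-1}+2\zeta^2\operatorname{tr}W_j$. Since $0\le\operatorname{tr}(uW)\le Z_\nu-\sum\xi_j$, inequality (10) gives
$$\|\operatorname{tr}(uW)\|_\psi\le\Lambda+8\sigma^2\Lambda+3\le12\sigma^2\Lambda.\tag{11}$$

*Step 2: removing the bound on the operator.* Let $g_j$ be the supremum of $\|\operatorname{tr}(Ww)\|_\psi/\sigma^2$ over $w\in\mathcal D$ with $\operatorname{tr}w\le R^j$. Then $g_0\le1$.

Apply Lemma 3 to $W/\sigma^2$, with $a=1$. In case (a), split $w^*$ at $1$. Then (11) applies to the lower part, and the upper part has trace at most $4t$ by (8). In case (b), (11) applies to $w_1$, and $\operatorname{tr}w_2\le R^{j-1}$. Therefore
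$$g_j\le\max\{\eta,\ 2+24\Lambda+2\max(4,g_{j-1})\}.$$
By induction, $g_j\le34\cdot3^j\Lambda$. Taking $j=J$ and $w=v\otimes v$ gives
$$\|\langle v,Wv\rangle\|_\psi\le34\cdot3^J\sigma^2\Lambda.\tag{12}$$

*Step 3: the matrix coefficient.* The martingale $\langle v,M_j\rangle$ has increments bounded by one. Its conditional variances sum to $\langle v,Wv\rangle$. Its starting value satisfies
$$|\langle v,M_0\rangle|\le t+\langle v,M_0\rangle^2/(4t).$$
Lemma 4, with $u=x_0\otimes x_0/(4t)$ and $w=v\otimes v$, bounds the norm of the right side by $1+\Lambda$. By (10) and (12),
$$\|\langle v,M_\nu\rangle\|_\psi\le3+\Lambda+34\cdot3^J\sigma^2\Lambda\le C\,15^JR^2\log^2d .$$
Since $J\le C\sqrt{\log d}$, this is at most $\Lambda_d$. As $M_\nu=\pi(U_\nu)v$ with $U_\nu$ Haar distributed, the theorem follows. ∎

*Proof of Corollary 1.* With $\epsilon=1/10$, the bound in Theorem 3 is less than $0.6$. So $n^*\ge N_t/(10\Lambda_p)$ in both problems. Theorem 2 gives the upper bounds. For (U), note that $t+p+dq\le3(t+dq)$ if $t\ge p$ or $q\ge1$. In the stated cases, (4) then gives $N_{t+p}\le3N_t$. ∎

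*Proof of Proposition 1.* The inequality $N_t\le N_t'$ follows from (5). For the converse, we may assume that $\rho^2N_t<c(t+d^2)$ for a small $c\le1/4$.

Take $s$ and $V$ with $\mathcal I_V(s)\ge t+dq$ and $s\rho^2\le c(t+d^2)$. Since $\mathcal I_V(s)\le s\rho^2$, it follows that $s\rho^2\le2cd^2$ and $q\le d/2$. The numbers $D_k$ increase with $k$, and $D_k\ge\binom{d-q}k$.

If $q=0$, the omitted terms of (6) sum to at most $s^2\rho^4/D_4\le Cc^2$. If $q\ge1$, they sum to at most $s^2\rho^4/D_3\le Cc^2d$. For small $c$, each bound is at most $(t+dq)/2$. Inequality (4) also holds for the truncated sum, so $N_t'\le2s$. ∎

*Proof of Proposition 2.* The regression function is odd in $x_1$ and in $x_2$. It is invariant under orthogonal maps within each block of $Q$, and it changes sign when the blocks are exchanged. At each radius its harmonic components share these symmetries, so they are divisible by $x_1x_2Q(x)$. Only degrees at least four occur. Hence $\|\Gamma_{\{0\}}\|_{HS}^2\le1/D_4$, which proves part 2.

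Part 3 is trivial when $q\ge p/4$, because $\rho\le1$. Otherwise choose subspaces $E_+$ and $E_-$ of dimension $k-q$, one in each block and both orthogonal to $V$. Put $V'=(E_+\oplus E_-)^\perp\supset V$.

Write $Q=Q'+Q''$, where $Q'$ is the part on $E_+\oplus E_-$. Then $E(Q'')^2=4q$. Given the reduced data for $V'$, the variable $Q''$ is known and $Q'$ is symmetric. The conditional mean of $r$ is therefore at most $|Q''|/\sqrt p$ in absolute value. Conditioning on less information proves part 3.

For part 1, convexity gives $\mathcal I_V\le\mathcal I_{V'}$. Relative to $V'$, the function $r$ has no components of odd degree. So (6) gives
$$\mathcal I_V(s)\le4sq/p+Cs^2/p^2\qquad(1\le q<p/4).$$
We also have $\mathcal I_V(s)\le s$ for $q\ge p/4$, and $\mathcal I_{\{0\}}(s)\le Cs^2/p^4$. Together these give $N_1\ge cp^{3/2}$.

Finally, let $V$ be spanned by the first two coordinate vectors. The function $y\sin x_1\sin x_2\,Q(x)/\sqrt p$ has bounded norm. It is a function of $\omega$ times a harmonic of degree two in $u$. Its inner product with $r$ is bounded away from zero, because $Q(X)/\sqrt p$ has bounded variance and converges in law to $N(0,2)$. Thus some $\mu_{2j}\ge c$, and (6) gives $\mathcal I_V(s)\ge cs^2/(p^2+s)$. Hence $N_1\le Cp^{3/2}$. ∎
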